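# When Does Coupling from the Past Protect the Impatient User?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupling from the Past (CFTP) may become biased when long runs are abandoned. Thönnes [17] found a two-state chain which escapes this bias and asked for criteria that tell when this happens. We determine how hard that question is. For a transition rule on $n$ states, given as a list of maps with rational probabilities, it is PSPACE-complete to decide whether CFTP with the doubling schedule is exactly unbiased at every iteration. This holds even if the chain consists of independent uniform states. The first $2^{\Omega(n)}$ iterations can all be unbiased and the next one biased. A 2-adic argument shows that this is sharp when the common denominator of the probabilities has $2^{O(n)}$ bits, and gives a polynomial-time criterion for explicitly listed monotone rules.

We also answer the question for the two-component Gibbs sampler of the penetrable spheres mixture model, on bounded connected open windows in dimension at least two. The sampler of the mixture is biased at every iteration. The sampler of its area-interaction marginal is unbiased beyond the first iteration exactly when the diameter of the window is at most the interaction radius. For fixed model parameters, every non-zero bias is at least a constant multiple of the probability of abandoning the run.

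**Keywords:** Perfect Simulation, Coupling from the Past, User Impatience Bias, PSPACE-Completeness, Linear Recurrences, Penetrable Spheres Mixture Process, Area-Interaction Process.

**AMS subject classifications:** Primary 60J10, Secondary 68Q17, 11B37, 60G55, 60D05.

## 1 Transition Rules and Coupling from the Past

The CFTP algorithm of Propp and Wilson [15] samples the equilibrium distribution of a Markov chain by composing random maps until the composition is constant. Until section 7 the state space $\mathcal S$ is finite, with $n\ge2$ elements.

**Definition 1.1** *A transition rule is a random map $f:\mathcal S\to\mathcal S$, given as a list of maps with probabilities that are multiples of $1/M$, where $M\ge 2$ and numbers are written in binary. It is monotone if all its maps preserve a given partial order with least element $\hat0$ and greatest element $\hat1$.*

We assume that the matrix $P(x,y)=\mathbb P(f(x)=y)$ is irreducible, with equilibrium distribution $\pi$. Let $f_1,f_2,\dots$ be independent copies of $f$. Let $T$ be the first $N$ for which $f_1\circ\dots\circ f_N$ is constant, and let $Z$ be the constant value. We assume that $T$ is almost surely finite, so that $Z$ has distribution $\pi$. Under the usual doubling schedule, iteration $I$ of CFTP tests whether $T\le 2^{I-1}$.

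## 2 Protection against User Impatience

A user who permits only runs of length at most $N$ observes $Z$ conditioned on $T\le N$. This is harmless exactly when the vector

$$b_N(z)=\mathbb P(T\le N,\ Z=z)-\mathbb P(T\le N)\,\pi(z),\qquad z\in\mathcal S,$$

is zero.

**Definition 2.1** *Iteration $I$ is safe if $b_{2^{I-1}}=0$. A rule is protected from iteration $I_0$ if every iteration $I\ge I_0$ is safe.*

Consider the example of [17]. On $\{0,1\}$, let $f$ be the constant map $0$ or the transposition, each with probability $1/2$. Then $T$ is geometric and $Z=T-1 \bmod 2$, so $b_N=0$ for even $N$. The rule is protected from iteration 2, although $b_N\neq0$ for odd $N$. The concluding section of [17] asks for criteria for such protection. Our first result limits what any criterion can achieve.

**Theorem 2.2** *The following hold for rules in which every entry of $P$ equals $1/n$ and $\mathbb P(T>N)\le2^{-N}$ for all $N$.*

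*(a) For every $m\ge1$ there is such a rule, with $n=6m+10$ and $M=O(m^5)$, whose unsafe iterations are exactly the multiples of $2\cdot3^{m-1}$.*

*(b) It is PSPACE-hard to distinguish such rules with $b_N=0$ for all $N$ from such rules with $b_N\ne0$ for all large $N$.*

In (a) the first biased run has length doubly exponential in $n$. The next theorem supplies matching upper bounds.

**Theorem 2.3** *Put $D=2^n$ in general and $D=n^2$ for a monotone rule.*

*(a) There is an absolute constant $C$ such that, if $\lceil(D+\log_2M)^C\rceil$ consecutive iterations starting at $I_0$ are safe, then the rule is protected from iteration $I_0$.*

*(b) Protection from a given iteration can be decided in polynomial space, and so is PSPACE-complete. For monotone rules it can be decided in polynomial time.*

The algorithm of [17] was designed to replace the CFTP algorithm of Häggström et al. [11] for the penetrable spheres mixture model [18]. For that algorithm there is an explicit criterion.

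**Theorem 2.4** *Let the window $W\subset\mathbb R^d$, $d\ge2$, be non-empty, bounded, open and connected. Let the intensities $\beta_1,\beta_2$ and the interaction radius $R$ be positive.*

*(a) If CFTP waits for both components to coalesce and returns the mixture, then no iteration is safe.*

*(b) If CFTP waits only for the component updated last and returns that component, then the first iteration is safe. The later iterations are all safe if $\operatorname{diam}W\le R$, and all unsafe otherwise.*

*At every unsafe iteration the total variation bias is at least $c$ times the probability that no output has been produced. Here $c>0$ depends only on $W,\beta_1,\beta_2,R$.*

The bias never exceeds that probability, so the last bound has the right order.

Fill [8] pointed out the impatience bias, bounded it from above, and constructed an interruptible algorithm, which was extended in [17] and [9]. Wilson [19] discusses impatience for read-once CFTP. Crank and Fill [7] prove impossibility results for interruptible sampling from a passively observed chain. Grimmett and Holmes [10] study whether a rule coalesces at all. These papers do not decide whether a given rule is protected. The closest hardness result we know is that of Bhatnagar et al. [3]. They show that diagnosing convergence is PSPACE-hard for succinctly described chains, which may mix exponentially slowly. Our chains are listed explicitly and mix in one step.

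Decidability of protection, without our bounds, can be derived from the Skolem–Mahler–Lech theorem and the work of Berstel and Mignotte [2]. The general bounds we know on the number of zeros of a linear recurrence, such as [16], are at least exponential in its order. Theorem 2.3 needs a polynomial bound on consecutive zeros along the powers of two. We obtain one by Skolem's $p$-adic method. For the related problem of finding a zero at a prime power, see [12].

Sections 3 and 4 construct the rules of Theorem 2.2. Sections 5 and 6 prove Theorem 2.3. Sections 7 to 9 treat the mixture model and can be read independently.

## 3 The two-sheet rule

Let $\mathcal A_1,\dots,\mathcal A_m$ be deterministic finite automata over an alphabet $\Sigma$, with disjoint state sets. Some transitions may be undefined. Let $w_l$ be the number of words of length $l$ accepted by all of them, and put $w_{-1}=0$. We construct a rule whose bias records $w_l$.

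Let $Q$ consist of all the automaton states and five new states $\dagger,t_0,t_1,t_2,t_3$, and put $q=|Q|$. We call $t_1,t_2,t_3$ *flags*. The letters of $\Sigma$ and one new letter $*$ act on $Q$ as follows.

* A letter of $\Sigma$ acts on each automaton by its transitions, with undefined transitions leading to $\dagger$. It sends $t_0$ to $t_2$ and fixes $\dagger$ and the flags.
* The letter $*$ sends every automaton state to the initial state of its automaton. It sends $t_0$ to $t_1$, sends $t_1,t_2,\dagger$ to $t_2$, and fixes $t_3$.

Let $B$ consist of the accepting states and the flags. Call $A\subseteq Q$ *good* if $\{t_1,t_2,t_3\}\subseteq A\subseteq B$.

**Lemma 3.1** *The image of $Q$ under a word is good if and only if the word is $*$ followed by a word over $\Sigma$ accepted by all the automata.*

*Proof:* If $*$ does not occur, the image contains $\dagger$. After the first letter the image never contains $t_0$, so any later $*$ removes $t_1$ permanently. The remaining words begin with their only $*$, which leaves exactly the initial states and the flags. The final image is then good precisely when every automaton accepts the rest of the word. □

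Let $p(x,y)$ be the proportion of letters in $\Sigma\cup\{*\}$ that send $x$ to $y$. Then

$$\nu_x(y)=q^{-2}+q^{-1}\bigl(1-p(x,y)\bigr)$$

is a probability distribution on $Q$. Define a random map $\varphi:Q\to Q$ as follows. With probability $1/(q^2+1)$ it is the action of a uniformly chosen letter. Otherwise choose $x$ and $y$ independently and uniformly, send $x$ to a point drawn from $\nu_x$, and send all other points to $y$. For all $x,z\in Q$,

$$\mathbb P(\varphi(x)=z)=\frac{p(x,z)+(q-1)+q\,\nu_x(z)}{q^2+1}=\frac1q. \tag{1}$$

The rule acts on $\mathcal S=Q\times\{0,1\}$, with addition modulo 2 in the second coordinate. Draw independently the map $\varphi$, a uniform point $y\in Q$, a fair bit $\xi$, and a uniform subset $J$ of the flags. Then choose one of three maps:

```
TwoSheetRule:
  Reset (probability 1/2):  f(x,i) = (y, ξ)
  Move  (probability 1/4):  f(x,i) = (φ(x), i+ξ)
  Test  (probability 1/4):  f(x,i) = (y, |J| mod 2)  if x ∈ B \ J
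                            f(x,i) = (y, i+ξ)        otherwise
```

The rule can be listed in polynomial time, with $M=64q^2(q^2+1)(|\Sigma|+1)$.

**Lemma 3.2** *Every entry of $P$ equals $1/(2q)$, and $\mathbb P(T>N)\le 2^{-N}$. With $\theta=[4(q^2+1)(|\Sigma|+1)]^{-1}$,*

$$b_N(z,\sigma)=\frac{(-1)^\sigma}{64q}\,\theta^{N-1}w_{N-2},\qquad N\ge1 .$$

*Proof:* The image of a fixed state is uniform under a Reset, and by (1) under a Move. It is also uniform under a Test, because the parity of $|J|$ remains fair when we condition on the membership of one point in $J$. The bound on $T$ is due to the Resets.

The map $G_N=f_N\circ\dots\circ f_1$ has the same distribution as $f_1\circ\dots\circ f_N$. Hence

$$b_N(z,\sigma)=\mathbb E\Bigl[1_{\{G_N\equiv(z,\sigma)\}}-\tfrac1{2q}1_{\{G_N\text{ constant}\}}\Bigr].$$

Condition on $G_{N-1}$. If it is constant, the value of $G_N$ is uniform and the contribution is zero. Otherwise, by induction, its image is $A\times\{0,1\}$ for some non-empty $A\subseteq Q$. A Reset then contributes zero, and a Move cannot produce coalescence. A Test produces coalescence exactly when $A\subseteq B\setminus J$, so it contributes

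$$\frac14\cdot\frac1q\cdot\frac18\sum_J\frac{(-1)^{\sigma+|J|}}{2}\,1_{\{A\subseteq B\setminus J\}}=\frac{(-1)^\sigma}{64q}\,1_{\{A\text{ good}\}}.$$

Indeed, for $A\subseteq B$ the alternating sum runs over all subsets of the flags missing from $A$.

A good set has at least three elements. It can therefore arise only if all of the first $N-1$ steps were Moves by letters. Each letter has probability $\theta$ at each step, and Lemma 3.1 completes the proof. □

## 4 The lower bounds

*Proof of Theorem 2.2:* (a) We use a ternary counter. Let $\Sigma=\{a_1,\dots,a_{m+1}\}$, and let $\mathcal A_j$ have states $0,1,2$ and initial state $0$. In $\mathcal A_j$, the letter $a_l$

* fixes every state if $l<j$;
* acts by $0\mapsto1$ and $1\mapsto2$ if $l=j$;
* acts by $2\mapsto0$ if $l>j$.

All other transitions are undefined. Read the state of $\mathcal A_j$ as the coefficient of $3^{j-1}$. In every configuration exactly one letter is defined in all the automata, and it adds one modulo $3^m$.

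Choose $r$ with $2(r+2)\equiv1\pmod{3^m}$, and let each automaton accept only the corresponding digit of $r$. By Lemma 3.2, $b_N\ne0$ if and only if $2N\equiv1\pmod{3^m}$. So iteration $I$ is unsafe if and only if $2^I\equiv1\pmod{3^m}$. The order of 2 modulo $3^m$ is $2\cdot3^{m-1}$. Finally $q=3m+5$, which gives the stated $n$ and $M$.

(b) Kozen [13] proved that it is PSPACE-complete to decide whether a given list of deterministic finite automata accept a common word. Add a letter that fixes every automaton state. Then either $w_l=0$ for all $l$, or $w_l>0$ for all large $l$, according to the answer. Now apply Lemma 3.2. □

## 5 Recurrences along the powers of two

Let $u_N=a^\top A^Na'$, where $A$ is a $D\times D$ integer matrix and $a,a'$ are integer vectors. Suppose that all entries are at most $H$ in absolute value, where $D,H\ge2$. Put

$$L=D+\log_2H,\qquad s=\lceil\log_2(2D^4)\rceil .$$

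We write "poly" for a quantity bounded by an absolute power of $L$. Such a bound never depends on the index $k$ below.

Let $\lambda_1,\dots,\lambda_r$ be the distinct non-zero eigenvalues of $A$. If there are none, then $u_N=0$ for $N\ge D$ and the results below are trivial. Otherwise there are unique coefficients $p_{it}$ such that

$$u_N=\sum_{i=1}^r\sum_{t=0}^{D-1}p_{it}N^t\lambda_i^N,\qquad N\ge D.$$

By uniqueness, Galois automorphisms permute the $p_{it}$ as they permute the $\lambda_i$. Hence $p_{it}=\rho_t(\lambda_i)$ for rational polynomials $\rho_t(x)=\sum_{l<r}\rho_{tl}x^l$. Let $Y$ be the companion matrix of the integer polynomial $\prod_i(x-\lambda_i)$. The $\rho_{tl}$ solve the integer linear system

$$u_N=\sum_{t,l}\rho_{tl}\,N^t\operatorname{Tr}Y^{N+l},\qquad D\le N<D+rD. \tag{2}$$

This system is non-singular, since the sequences $N^t\lambda_i^N$ form a basis of the solutions of a recurrence of order $rD$ with non-zero roots. So the $\rho_{tl}$ have poly bits.

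Write $i\sim j$ if $\lambda_i/\lambda_j$ is a root of unity. This ratio has degree at most $D^2$, and a root of unity of order $m$ has degree at least $\sqrt{m/2}$. Its order is therefore at most $2D^4$. For $k\ge s$ define

$$\gamma_{jt}(k)=\sum_{i\sim j}p_{it}(\lambda_i/\lambda_j)^{2^k}.$$

Each summand is periodic in $k\ge s$, with period at most $2D^4$. With $j$ running over representatives of the classes,

$$u_{2^k}=\sum_j\sum_t\gamma_{jt}(k)\,2^{kt}\lambda_j^{2^k},\qquad k\ge s. \tag{3}$$

**Proposition 5.1** *There is an absolute constant $C$ for which the following are equivalent:*

*(i) $u_{2^k}=0$ for $\lceil L^C\rceil$ consecutive values of $k$;*

*(ii) $\gamma_{jt}(k)=0$ for all $j,t$ and all $k\ge s$;*

*(iii) $u_{2^k}=0$ for all $k\ge s$.*

We need two preparations. First, embed the algebraic numbers in $\overline{\mathbb Q}_2$, with valuation $v$ normalised by $v(2)=1$. Let $h$ be the absolute logarithmic height. We use these standard facts [4, Chapter 1]:

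* $h$ is invariant under conjugation, and $h(\alpha^k)=|k|h(\alpha)$;
* $h(\alpha\alpha')\le h(\alpha)+h(\alpha')$ and $h(\alpha+\alpha')\le h(\alpha)+h(\alpha')+\log2$;
* a non-zero number has height zero only if it is a root of unity;
* $|v(\alpha)|\le\deg(\alpha)h(\alpha)/\log2$ for $\alpha\ne0$.

We have $h(\lambda_i)\le\log(DH)$, so $\gamma_{jt}(k)$ has height at most poly. It is fixed by every automorphism that fixes $\lambda_j$, so its degree is at most $D$. Hence

$$|v(\gamma_{jt}(k))|\le\text{poly}\qquad\text{whenever }\gamma_{jt}(k)\ne0. \tag{4}$$

Secondly, let $\Lambda(x)=\prod_{m=1}^{2D^6}(x^m-1)$, and from now on let $q$ denote its degree. Let $\mathsf S$ be the shift $(\mathsf Sc)(k)=c(k+1)$. Call a sequence $(c(k))_{k\ge s}$ *tame* if $\Lambda(\mathsf S)c=0$. Every sum of sequences with periods at most $2D^6$ is tame.

The polynomial $\Lambda$ is monic with constant term $\pm1$. So every term of a tame sequence is an integer combination of any $q$ consecutive terms. In particular $v(c)=\min_kv(c(k))$ is attained among any $q$ consecutive terms. It follows that

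$$v(\Gamma(\mathsf S)c)=v(c)\quad\text{if }\Gamma\in\mathbb Z[x]\text{ is congruent modulo 2 to a power of }x. \tag{5}$$

*Proof of Proposition 5.1:* By (3), (ii) implies (iii), and (iii) implies (i). Suppose that (ii) fails. Call a class *active* if one of its sequences $\gamma_{jt}$ is not identically zero. Let $\mathcal J$ consist of representatives of those active classes for which $v(\lambda_j)$ is least. Let $\lambda_*$ be one of these $\lambda_j$.

*Step 1: logarithms.* For $j\in\mathcal J$, the unit $\lambda_j/\lambda_*$ lies in an extension of $\mathbb Q_2$ of degree at most $D^2$. It can therefore be written as $\omega_j\eta_j$, where $v(\eta_j-1)\ge D^{-2}$ and $\omega_j$ is a root of unity with $\omega_j^{2^m}=\omega_j$ for some $1\le m\le D^2$.

Squaring $\eta$ raises $v(\eta-1)$ by at least $\min\{v(\eta-1),1\}$, so $v(\eta_j^{2^s}-1)\ge2$. On this disc the 2-adic logarithm is an isometry with inverse $\exp$. Put $\ell_j=\log\eta_j^{2^s}$. Then

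$$(\lambda_j/\lambda_*)^{2^k}=\omega_j^{2^k}\exp(2^{k-s}\ell_j),\qquad k\ge s.$$

*Step 2: the logarithms are separated.* We compare a Frobenius conjugate with a square, a device familiar from lower bounds for heights such as [1]. Let $j\ne j'$ belong to $\mathcal J$. The number $\alpha=(\lambda_j/\lambda_{j'})^{2^s}$ is not a root of unity. It equals $\omega\exp(\ell_j-\ell_{j'})$, where $\omega$ is a root of unity of odd order.

Let $\sigma$ be an automorphism of $\overline{\mathbb Q}_2$ over $\mathbb Q_2$ which lifts Frobenius. It preserves $v$, and $\sigma\omega=\omega^2$. Since $\sigma\alpha-\alpha^2=\sigma(\alpha-\omega)-(\alpha-\omega)(\alpha+\omega)$, we obtain

$$v(\ell_j-\ell_{j'})=v(\alpha-\omega)\le v(\sigma\alpha-\alpha^2).$$

The number $\sigma\alpha-\alpha^2$ is non-zero, because $h(\sigma\alpha)=h(\alpha)\ne2h(\alpha)$. Its degree is at most $D^4$ and its height is at most poly. Thus

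$$v(\ell_j-\ell_{j'})\le\text{poly}. \tag{6}$$

*Step 3: Taylor expansion.* Put $x=2^{k-s}$ and $g_{jt}(k)=2^{st}\gamma_{jt}(k)\omega_j^{2^k}$. The sequences $g_{jt}$ are tame. By (3),

$$\lambda_*^{-2^k}u_{2^k}=\sum_{j\in\mathcal J}\sum_tg_{jt}(k)\,x^t\exp(x\ell_j)+\varepsilon(k)=\sum_{e\ge0}c_e(k)\frac{x^e}{e!}+\varepsilon(k),$$

where

$$c_e(k)=\sum_{j\in\mathcal J}\ \sum_{t\le\min(e,D-1)}\frac{e!}{(e-t)!}\,\ell_j^{\,e-t}g_{jt}(k).$$

The remainder $\varepsilon(k)$ comes from the other active classes. For these, $v(\lambda_j/\lambda_*)\ge D^{-2}$, so $v(\varepsilon(k))\ge2^kD^{-2}-\text{poly}$. Each $c_e$ is tame, and (4) gives $v(c_e)\ge-\text{poly}$ uniformly in $e$.

Let $E=|\mathcal J|D$. The matrix which takes $(g_{jt})$ to $(c_e)_{e<E}$ is a confluent Vandermonde matrix. Its entries have non-negative valuation, and its determinant is

$$\pm\Bigl(\prod_{t<D}t!\Bigr)^{|\mathcal J|}\prod_{j<j'}(\ell_j-\ell_{j'})^{D^2}.$$

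By (6) this has valuation at most poly. Some $g_{jt}$ is non-zero, so (4) and Cramer's rule give an index $e_0<E$ with $v(c_{e_0})\le\text{poly}$.

Put $\tilde c_e=2^{-es}c_e/e!$. We have $v(x^e/e!)\ge e(k-s-1)$. Hence there is $k_1\le\text{poly}$ such that

$$v\Bigl(\sum_{e<E}2^{ek}\tilde c_e(k)\Bigr)\ge Ek-\text{poly}\qquad\text{whenever }k\ge k_1\text{ and }u_{2^k}=0. \tag{7}$$

*Step 4: isolating one term.* Let $\Lambda_e(x)=2^{eq}\Lambda(x/2^e)\in\mathbb Z[x]$. The operator $\Lambda_e(\mathsf S)$ annihilates $2^{ek}\tilde c_e(k)$. For $e\ne e_0$ it sends a sequence $2^{e_0k}c(k)$ to

$$2^{e_0k}\,2^{q\min(e,e_0)}\,(\Gamma(\mathsf S)c)(k),$$

where $\Gamma\in\mathbb Z[x]$ is congruent modulo 2 to $1$ if $e<e_0$, and to $x^q$ if $e>e_0$.

Apply $\prod_{e<E,\,e\ne e_0}\Lambda_e(\mathsf S)$ to the sum in (7). By (5) the result is $2^{e_0k}c'(k)$, with $c'$ tame and $v(c')\le\text{poly}$.

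Now suppose that $u_{2^k}=0$ for $k_2\le k\le k_2+qE$, where $k_2\ge k_1$. Choose $k\in[k_2,k_2+q)$ with $v(c'(k))=v(c')$. Our operator has integer coefficients and degree $q(E-1)$, so (7) gives

$$Ek-\text{poly}\le e_0k+\text{poly}.$$

As $e_0<E$, this forces $k_2\le\text{poly}$. For large $C$, a run of $\lceil L^C\rceil$ zeros would contain such a block starting beyond this bound. So (i) fails. □

## 6 The Protection Test algorithm

The image $G_N(\mathcal S)$ is a Markov chain on the subsets of $\mathcal S$. For a monotone rule we use instead the chain $(G_N(\hat0),G_N(\hat1))$. In either case we have a chain on $D$ states which determines whether $G_N$ is constant and, if so, its value. Write its transition matrix as $A/M$.

By the Markov chain tree theorem, the entries of $\pi$ have a common denominator $M'\le(nM)^n$. So for each $z$,

$$u_N=M'M^Nb_N(z)$$

has the form studied in section 5, with $H=(nM)^n$. Proposition 5.1 now gives Theorem 2.3(a), once $C$ is so large that the given block contains at least $s$ iterations.

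For part (b) we express condition (ii) in rational terms. The matrix $V=Y\otimes Y^{-1}$ is diagonalisable, with eigenvalues $\lambda_i/\lambda_j$. The spectral projection onto the kernel of $V^m-1$ is $\chi(V^m-1)/\chi(0)$. Here $\chi$ is the characteristic polynomial of $V^m-1$ with all factors $x$ removed. Möbius inversion then gives the spectral projection $E_m$ for the primitive $m$th roots of unity. Taking traces in a common eigenbasis shows that

$$\tau_{tl}(k):=\sum_{m\le2D^4}\operatorname{Tr}\Bigl[\bigl(\rho_t(Y)\otimes Y^l\bigr)V^{2^k\bmod m}E_m\Bigr]=\sum_{j=1}^r\lambda_j^l\,\gamma_{jt}(k).$$

The $\lambda_j$ are distinct and the $\gamma_{jt}$ are tame. So (ii) holds if and only if $\tau_{tl}(k)=0$ for $t<D$, $l<r$ and $s\le k<s+q$.

```
ProtectionTest(rule, I₀):
  for z in S
    form A, a, a′ and Y, and solve (2)
    if u_{2^k} ≠ 0 for some k with I₀−1 ≤ k < s
      return(unprotected)
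    if τ_{tl}(k) ≠ 0 for some t < D, l < r, s ≤ k < s+q
      return(unprotected)
  return(protected)
```

*Proof of Theorem 2.3(b):* The algorithm is correct by Proposition 5.1. Given $A,a,a'$, it consists of a bounded number of rounds. Each round performs poly many independent operations on inputs with poly bits. The operations are rational arithmetic, sums, matrix products and inverses, matrix powers with exponent at most poly, characteristic polynomials, and gcds and quotients of rational polynomials. Residues and Möbius functions are needed only for moduli and arguments at most poly.

All these operations lie in uniform NC, and such computations can be carried out in polynomial time and also in polylogarithmic space [5, 6]. For a monotone rule, $L$ is polynomial in the input length, which gives polynomial time. In general, $\log L$ is polynomial in the input length, and each bit of $A,a,a'$ can be recomputed in polynomial time when it is needed. This gives polynomial space. Hardness is Theorem 2.2(b). □

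## 7 The penetrable spheres mixture model

From now on $W$ is as in Theorem 2.4 and $|\cdot|$ denotes Lebesgue measure on sets. For a finite pattern $u\subset W$, let $\langle u\rangle$ be the set of points of $W$ at distance at most $R$ from $u$. We omit braces around single points.

The mixture model consists of two independent Poisson processes on $W$, of intensities $\beta_1$ and $\beta_2$, conditioned to be more than $R$ apart. Given one component $u$, the other is Poisson on $W\setminus\langle u\rangle$. The Gibbs sampler of [11] updates the two components in turn.

Let $\Phi_1,\Phi_2,\dots$ be independent Poisson processes on $W$, with intensity $\beta_2$ for odd indices and $\beta_1$ for even indices. Consider the two paths started in the quasiminimal and quasimaximal states of [11, 17]. After $k$ updates their most recently updated components form a nested pair $L_k\subseteq U_k$, where

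$$L_1=\emptyset,\quad U_1=\Phi_1,\qquad L_{k+1}=\Phi_{k+1}\setminus\langle U_k\rangle,\quad U_{k+1}=\Phi_{k+1}\setminus\langle L_k\rangle .$$

A stationary path, with $X_{k+1}=\Phi_{k+1}\setminus\langle X_k\rangle$, satisfies $L_k\subseteq X_k\subseteq U_k$. Let $\pi_k$ be the distribution of $X_k$.

The events $C_k=\{L_k=U_k\}$ increase with $k$, and we put $C_0=\emptyset$. Define

$$\epsilon_k=1-\mathbb P(C_k),\qquad\delta_k=\bigl\|\mathbb P(U_k\in\cdot\mid C_k)-\pi_k\bigr\|_{TV}.$$

Since $U_k=X_k$ on $C_k$, we have $\delta_k\le\epsilon_k$.

With runs of at most $N$ sweeps, the algorithm in Theorem 2.4(b) fails with probability $\epsilon_{2N}$ and has bias $\delta_{2N}$. The algorithm in (a) fails with probability $\epsilon_{2N-1}$. Its bias is $\delta_{2N-1}$, because its last update uses the correct conditional distribution. Theorem 2.4 therefore follows from the next statement.

**Proposition 7.1** *We have $\delta_k=0$ if $k=2$, or if $k$ is even and $\operatorname{diam}W\le R$. For all other $k\geq 1$ we have $\delta_k\ge c\,\epsilon_k>0$, with $c$ independent of $k$.*

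*Proof for $k\le2$ or $\operatorname{diam}W\le R$:* On $C_1$ the pattern $U_1$ is empty, so $\delta_1>0$. We have $U_2=\Phi_2$ and $C_2=\{\Phi_2\cap\langle\Phi_1\rangle=\emptyset\}$. Hence $\delta_2=0$ by the definition of the model.

Let $\operatorname{diam}W\le R$, and put $p=\mathbb P(\Phi_k\ne\emptyset)$ and $p'=\mathbb P(\Phi_{k+1}\ne\emptyset)$. Then $C_k$ occurs exactly when one of $\Phi_1,\dots,\Phi_k$ is empty. Let $\Phi_{k-j}$ be the last empty one. For even $j$ the pattern $U_k$ is empty. For odd $j$ it is a Poisson process conditioned to be non-empty.

The values $j=2i$ and $j=2i+1$ have probabilities $(pp')^i(1-p)$ and $(pp')^ip(1-p')$, which are in the equilibrium ratio. For even $k$ the values $0\le j<k$ form complete pairs, so $\delta_k=0$. For $k=2i+1$ there is an additional mass $(pp')^i(1-p)$ on the empty pattern, while $\epsilon_k=(pp')^ip$. This gives the lower bound. □

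On such a small window with $p=p'=1/2$, the indicator that $X_k$ is non-empty is precisely the two-state example of [17]. The remaining case is proved in section 9, using two lemmas.

Let $A_j$ be the event that $L_j=\emptyset$ and $\langle U_j\rangle=W$, and let $A_0$ be the sure event. On $A_j$ we have $(L_{j+1},U_{j+1})=(\emptyset,\Phi_{j+1})$.

**Lemma 7.2** *There is $c_1>0$ such that $\mathbb P(A_j)\ge c_1\epsilon_j>0$ for all $j\ge0$.*

*Proof:* Intersect $W$ with the open cubes of a grid whose cubes have diameter $R/2$. Call the non-empty intersections *cells*, and let $m$ be their number. Two cells, possibly equal, are adjacent if their closures meet. The closures cover the connected set $W$, so the adjacency graph is connected.

For $j\ge1$, given the earlier updates, $L_j$ and $U_j\setminus L_j$ are independent Poisson processes. Hence

$$\mathbb P(L_j=\emptyset\ne U_j)\ge e^{-(\beta_1+\beta_2)|W|}\epsilon_j.$$

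Suppose that this event occurs. With conditional probability bounded away from zero, $\Phi_{j+1}$ occupies exactly the cells adjacent to those occupied by $U_j$. Then $L_{j+1}=\emptyset$ and $U_{j+1}=\Phi_{j+1}$. After $m$ such steps every cell is occupied. So $\mathbb P(A_{j+m})$ is at least a constant multiple of $\epsilon_j$, and $\epsilon_j\ge\epsilon_{j+m}$.

Finally, $A_j$ occurs if each of $\Phi_1,\dots,\Phi_j$ occupies every cell. Thus $\epsilon_j\ge\mathbb P(A_j)>0$ for all $j$, which also deals with $j\le m$. □

## 8 Hidden points

A point $a$ is *hidden* by the pattern $u$ if $\langle a\rangle\subseteq\langle u\rangle$. A hidden point has no effect on the next Gibbs update, but it can assist coalescence. The following lemma turns this observation into a bias.

**Lemma 8.1** *Let $\operatorname{diam}W>R$, and let $\mu$ be the distribution of a homogeneous Poisson process of positive intensity on $W$. No bounded function $\Delta$ on finite patterns, uniformly Lipschitz in each point, has both of the following properties.*

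*(A) $\int\Delta g\,d\mu=0$ whenever $g(u)$ is a bounded measurable function of Lebesgue measure restricted to $W\setminus\langle u\rangle$.*

*(B) If $a$ is hidden by $u$, then $\Delta(u\cup a)\ge\Delta(u)$. The inequality is strict if also $|\langle x\rangle\setminus\langle a\rangle|>0$ for every $x\in u$.*

*Proof:* Suppose that $\Delta$ has both properties. Let $\bar e$ be the set of points of $W$ hidden by a pattern $e$. Since $W\setminus\langle e\rangle$ is open, $a\in\bar e$ if and only if $|\langle a\rangle\setminus\langle e\rangle|=0$. In particular $\bar e$ is closed in $W$.

A *witness* for $x\in e$ is a point of $W$ at distance exactly $R$ from $x$ and more than $R$ from the rest of $e$. Call $e$ *reduced* if each of its points has a witness. This is an open condition on $e$. The witnesses for $x$ form a relatively open subset of a sphere. As $d\ge2$, we can therefore choose a witness off any finite family of other spheres.

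*Step 1: an identity for reduced patterns.* Let $e$ be reduced. Then $\langle u\rangle=\langle e\rangle$ up to a null set if and only if $e\subseteq u\subseteq\bar e$. Only the necessity of $e\subseteq u$ needs comment. If $x\in e\setminus u$, choose a witness for $x$ off all spheres of radius $R$ about points of $u$. A small ball about the witness is contained in $\langle u\rangle$ or disjoint from it. But $\langle e\rangle$ divides this ball into two parts of positive measure.

In particular, $\langle u\rangle$ determines $e$. In (A), take for $g$ the indicator that $\langle u\rangle=\langle e\rangle$ for some $e$ in a given compact set of reduced $m$-point patterns. By the multivariate Mecke formula [14, Chapter 4], the function

$$\Psi(e)=\int\Delta(e\cup v)\,1_{\{v\subseteq\bar e\}}\,\mu(dv)$$

has Lebesgue integral zero over that set. Thus $\Psi=0$ almost everywhere on the reduced patterns of each size. By Fubini's theorem, almost every reduced $e$ satisfies

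$$\Psi(e)=0,\quad\text{and}\quad\Psi(e\cup a')=0\ \text{ for almost every }a'\text{ such that }e\cup a'\text{ is reduced}. \tag{8}$$

*Step 2: a reduced pattern which hides a ball.* Cover the unit sphere by finitely many open caps, within each of which all inner products are at least $1/2$. Call a cap *live at* $o\in W$ if $o+R\theta\in W$ for some $\theta$ in the cap. Some cap is live somewhere, because $W$ is connected and $\operatorname{diam}W>R$.

Choose $o$ with the largest number of live caps. Being live is an open condition. So there is $\eta\in(0,R)$ such that the ball of radius $\eta$ about $o$ lies in $W$ and the same caps are live throughout it. If $o+r\theta\in W$ and $|r-R|<\eta$, then every cap containing $\theta$ is live at $o+(r-R)\theta$, and hence at $o$.

In each live cap choose $\theta_i$ with $o+R\theta_i\in W$. For small $t>0$, let $e$ be the set of points $o+t\theta_i$. It is reduced, with witnesses $o+(R+t)\theta_i$.

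Consider $w=o+r\theta\in W$ with $0\le r\le R+t/4$. If $r\le R-\eta$, then $w$ is within $R-\eta+t<R$ of $e$. Otherwise $\theta$ shares a cap with some $\theta_i$, and

$$\|w-o-t\theta_i\|^2\le r^2-rt+t^2\le R^2-\tfrac12Rt+\tfrac{13}{16}t^2<R^2.$$

These bounds are uniform in $w$. So every pattern sufficiently close to $e$ is reduced and hides the ball of radius $t/4$ about $o$. Replace $e$ by such a pattern which satisfies (8).

*Step 3: a barely hidden point.* Points just beyond a witness lie in $W\setminus\langle e\rangle$, so $\bar e\ne W$. The set $W\setminus e$ is connected, and $\bar e\setminus e$ is a non-empty, proper, relatively closed subset of it. Hence some $a\in\bar e\setminus e$ is a limit of points of $W\setminus\bar e$.

For $x\in e$, choose a witness $w$ with $\|w-a\|\ne R$. Then $\|w-a\|>R$, since otherwise points just beyond $w$ would lie in $\langle a\rangle\setminus\langle e\rangle$. It follows that $|\langle x\rangle\setminus\langle a\rangle|>0$. It also follows that $w$ remains a witness when a point close to $a$ is added to $e$.

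Let $a''\notin\bar e$ be close to $a$. There is $w\in W\setminus\langle e\rangle$ with $\|w-a''\|<R<\|w-a\|$. Some point $a'$ on the segment from $a$ to $a''$ has $\|w-a'\|=R$, and then $e\cup a'$ is reduced. By openness and (8), there are points $a_j\to a$ with $\Psi(e\cup a_j)=0$.

Every point hidden by $e$ is hidden by $e\cup a_j$. Any other point fails to be hidden by $e\cup a_j$ for all large $j$, because $|\langle a_j\rangle\setminus\langle e\rangle|\to0$. Bounded convergence and $\Psi(e)=0$ now give

$$\int\bigl[\Delta(e\cup a\cup v)-\Delta(e\cup v)\bigr]1_{\{v\subseteq\bar e\}}\,\mu(dv)=0 .$$

By (B) the integrand is non-negative, and it is positive at $v=\emptyset$. The empty pattern is an atom of $\mu$, so this is a contradiction. □

## 9 The bias of the Gibbs sampler

*Proof of Proposition 7.1 for $\operatorname{diam}W>R$ and $k\ge3$:* Suppose that the bound fails. Then $\delta_k/\epsilon_k\to0$ along a sequence of indices $k\ge3$ of one parity, where repetitions are allowed. We construct a function forbidden by Lemma 8.1.

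Let $\beta$ and $\beta'$ be the intensities of $\Phi_k$ and $\Phi_{k-1}$, and let $\mu$ be the distribution of $\Phi_{k-1}$. Given $(L_{k-2},U_{k-2})=(l,v)$, the pattern $U_{k-1}$ has density $1_{\{l\cap\langle u\rangle=\emptyset\}}e^{\beta'|\langle l\rangle|}$ with respect to $\mu(du)$. Given also $U_{k-1}=u$, we have $L_{k-1}=u\setminus\langle v\rangle$. The event $C_k$ then occurs exactly when $\Phi_k$ misses $\langle u\rangle\setminus\langle L_{k-1}\rangle$.

Define

$$K(u;l,v)=1_{\{l\cap\langle u\rangle=\emptyset\}}\exp\Bigl(\beta'|\langle l\rangle|+\beta\,\bigl|\langle u\setminus\langle v\rangle\rangle\bigr|\Bigr),\qquad J_k(u)=\mathbb E\,K(u;L_{k-2},U_{k-2}).$$

Let $\Pi_u$ be the Poisson distribution of intensity $\beta$ on $W\setminus\langle u\rangle$. The description above shows that

$$\mathbb P(C_k,\ U_k\in\cdot)=\int J_k(u)\,e^{-\beta|\langle u\rangle|}\,\Pi_u(\cdot)\,\mu(du). \tag{9}$$

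Put $\kappa=1/\mathbb P(C_2)$, the normalising constant of the mixture. Replacing $J_k$ by $\kappa$ in (9) gives $\pi_k$. Moreover $X_{k-2}$ has density $\kappa e^{-\beta'|\langle x\rangle|}$ with respect to a Poisson process of intensity $\beta$. Hence $\mathbb E\,K(u;X_{k-2},X_{k-2})=\kappa$ for every $u$.

On $C_{k-3}$ we have $L_{k-2}=X_{k-2}=U_{k-2}$. Therefore

$$\Delta_k(u):=\frac{J_k(u)-\kappa\,\mathbb P(C_k)}{\epsilon_{k-3}}=\mathbb E\Bigl[K(u;L_{k-2},U_{k-2})-K(u;X_{k-2},X_{k-2})\Bigm|C_{k-3}^c\Bigr]+\frac{\kappa\,\epsilon_k}{\epsilon_{k-3}}.$$

These functions are uniformly bounded, since $K\le e^{(\beta+\beta')|W|}$ and $\epsilon_k\le\epsilon_{k-3}$.

They are also uniformly Lipschitz in each point. Move one point of $u$ from $a$ to $a'$. The process $\Phi_{k-2}$ is independent of $C_{k-3}$, and it meets $\langle a\rangle\triangle\langle a'\rangle$ with probability $O(\|a-a'\|)$. If it does not, both values of $K$ change by $O(\|a-a'\|)$. The Arzelà–Ascoli theorem and a diagonal argument over pattern sizes now give a subsequence along which $\Delta_k$ converges pointwise. The limit $\Delta$ is bounded and uniformly Lipschitz in each point.

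*Property (A).* By (9), for every event $F$,

$$\Bigl|\int\Delta_k(u)\,e^{-\beta|\langle u\rangle|}\,\Pi_u(F)\,\mu(du)\Bigr|\le\frac{\delta_k}{\epsilon_{k-3}}\le\frac{\delta_k}{\epsilon_k}\longrightarrow0.$$

So the positive and negative parts of $\Delta(u)e^{-\beta|\langle u\rangle|}\mu(du)$ produce the same mixture of Poisson distributions. The distribution of a Cox process determines that of its directing measure [14, Chapter 13]. The two parts therefore have the same image under the map sending $u$ to Lebesgue measure on $W\setminus\langle u\rangle$. The factor $e^{-\beta|\langle u\rangle|}$ is a function of this measure and is bounded away from zero. This proves (A).

*Property (B).* If $a$ is hidden by $u$, then $K(u\cup a;l,v)\ge K(u;l,v)$ for all $l,v$. Indeed the indicator is unchanged and the exponent cannot decrease. This gives the weak inequality.

Suppose also that $|\langle x\rangle\setminus\langle a\rangle|>0$ for every $x\in u$. With a probability $c_2>0$ that is constant along our sequence, $\Phi_{k-2}$ misses $\langle a\rangle$ and meets every $\langle x\rangle$. If the independent event $A_{k-3}$ occurs as well, the two values of $K$ at $(L_{k-2},U_{k-2})$ are $e^{\beta|\langle a\rangle|}$ and $1$. By Lemma 7.2,

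$$\Delta_k(u\cup a)-\Delta_k(u)\ge c_1c_2\bigl(e^{\beta|\langle a\rangle|}-1\bigr)>0.$$

This bound passes to the limit. So $\Delta$ satisfies (A) and (B), contrary to Lemma 8.1. □

## 10 Conclusion

For explicitly listed finite rules, the criterion requested in [17] exists, but it cannot be evaluated in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. Checking iterations one after another requires $2^{\Theta(n)}$ of them in the worst case, for rules with $\log M\le 2^{O(n)}$. For monotone rules, both the number of iterations to be checked and the time needed by our test are polynomial in the length of the list.

These results concern exact protection. The rules of section 3 are not monotone, and their biases are extremely small. We make no claim that it is hard to detect a large bias.

For the penetrable spheres mixture model on connected open windows in dimension at least two, the bias removed by the algorithm of [17] is really present. Apart from the first iteration, which is ordinary rejection sampling, the only protected cases are the marginal samplers on small windows, and these reduce to the mechanism of the two-state example. The constant in Theorem 2.4 comes from a compactness argument, and we do not determine its dependence on the window. Intervals and disconnected windows are not covered.
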